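# Sharp Chernoff and Bernstein Bounds for Sums of Randomly Rotated Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Cramér–Chernoff inequality for the largest eigenvalue of a sum of independently rotated real or complex Hermitian matrices. It holds in every dimension, for arbitrary spectra, and has no dimensional prefactor. Its exponent is the exact large deviation rate, evaluated at the given spectra with each top eigenvalue counted once more. Closed forms of Bernstein type follow, with the Tracy–Widom power $3/2$ for small deviations.

The proof reduces the largest eigenvalue to a single diagonal entry of a matrix with one more row. That entry is a sum of beta variables or Dirichlet means.

## 1 Introduction

### 1.1 Background

A diagonal entry of a uniformly random orthogonal projection has a beta distribution. This is why beta tails govern random projections of one vector. Skorski [1] obtained a Bernstein inequality for these tails with optimal parameters, by bounding the derivative $\psi'$ of the cumulant generating function and integrating.

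Many applications need all directions at once. Examples are principal angles, largest-root tests, frame bounds and spectral gaps. The diagonal entry is then replaced by the largest eigenvalue of

$$U_1A_1U_1^*+\dots+U_mA_mU_m^*, \tag{1}$$

or of a principal block of this sum. Here the $A_j$ are fixed $N\times N$ Hermitian matrices and the $U_j$ are independent Haar matrices.

For scalar sums, Chernoff's bound is valid for every sample size and has the exact large deviation exponent. Our goal is a bound for the largest eigenvalue of (1) with both properties. It turns out that the scalar quantity $\psi'$ is all one needs to estimate.

### 1.2 Contribution

- **A finite-dimensional bound with the optimal exponent.** Theorem 1 bounds the upper tail for arbitrary spectra. Theorem 2 shows that the exponent cannot be improved.
- **Closed forms of Bernstein type.** Theorems 3 and 4 treat any number of positive semidefinite summands, averages of projections, and sums of Haar matrices. For instance, for Haar unitaries and all $N,m\ge2$,
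$$\mathbf E\,\lambda_{\max}\Big(\sum_{j\le m}(U_j+U_j^*)\Big)\le \frac{N}{N-1}\,2\sqrt{2m-1}.$$
- **A reduction to one entry.** Theorem 5 converts a bound on $\psi'$ for a single entry into a tail bound for the largest eigenvalue.

### 1.3 Related Work

For the largest eigenvalue, the closest results are the following.

- Guionnet and Maïda [2] proved a large deviation principle for $A+UBU^*$ as $N\to\infty$; see also Mergny and Potters [3]. The rate function for two summands is due to [2], and we borrow from there the idea of tilting by a spherical integral. These results give no bound at a fixed $N$ or at distance $o(1)$ from the spectral edge.
- Bao, Erdős and Schnelli [4] proved rigidity at scale $N^{-2/3+\epsilon}$, and Ji and Park [5] proved a Tracy–Widom limit. Both need regularity of the limiting spectra and large $N$.
- The matrix Bernstein inequality [6] has a prefactor $N$. Its refinements for general independent sums [7, 8] have error terms involving $\log N$. Quantitative strong convergence [9] covers all polynomials in Haar matrices, with errors of order $N^{-1/2}$ up to logarithms.
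- For classical ensembles, sharp finite-dimensional bounds come from exact formulas [10]. Gaussian comparison gives edge bounds for Gaussian models [11]. Neither tool applies directly to (1).
- Marcus, Spielman and Srivastava [12] bound the largest root of the *expected characteristic polynomial* of (1) by $R$-transforms.

For the scalar ingredients, we note two precedents.

- The integrated form of Lemma 2 is the bound of Perrault et al. [13] for Dirichlet means. We need it for the derivative, as in [1].
- The shape of inequality (4) was suggested by an identity for stationary last-passage percolation, due to Rains [14] and to Emrah, Janjigian and Seppäläinen [15]. The proof does not use that identity.

### 1.4 Organization

Section 2 states the results and Section 3 collects the tools. Section 4 contains the proofs, and Section 5 concludes.

## 2 Results

We put $\alpha=\frac12$ in the real case (Haar orthogonal matrices) and $\alpha=1$ in the complex case (Haar unitary matrices). We write $\lambda(H)$ for the largest eigenvalue and $\operatorname{tr}=N^{-1}\operatorname{Tr}$. Tail bounds are stated with the continuous nonincreasing function

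$$T(s)=\begin{cases}e^{-s}&\text{in the complex case},\\ \min\{1,(1+5\sqrt s)\,e^{-s}\}&\text{in the real case},\end{cases}\qquad T(\infty)=0 .$$

Let $\mu$ be a finitely supported probability measure. To the right of its support, $G_\mu(z)=\int(z-a)^{-1}\mu(da)$ decreases from $\infty$ to $0$. So the *$R$-transform* $R_\mu(u)=G_\mu^{-1}(u)-1/u$ is defined for all $u>0$.

### 2.1 Optimal Cramér–Chernoff Bound

**Theorem 1 (Chernoff bound for the largest eigenvalue).** Let $H$ be the leading $k\times k$ block of (1), where $1\le k\le N$. Let $\mu_j$ be the empirical distribution of the $N+1$ numbers obtained by listing the eigenvalues of $A_j$ and repeating the largest once. Put $n=\alpha(N+1)$, $\tau=k/(N+1)$, and

$$K(u)=\frac{\tau}{u}+\sum_{j=1}^m R_{\mu_j}(u),\qquad I(x)=\int_0^\infty\big(x-K(u)\big)_+\,du. \tag{2}$$

Then for every real $x$,

$$\mathbf P\{\lambda(H)\ge x\}\le T\big(nI(x)\big). \tag{3}$$

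In the complex case we also have $\mathbf E\lambda(H)\le\inf K$ and, for every $s>0$,

$$\log\mathbf E\,e^{ns\lambda(H)}\le n\inf_{u>0}\int_u^{u+s}K(w)\,dw. \tag{4}$$

The exponent $I(x)$ is the area enclosed between the graph of $K$ and the level $x$. Without the term $\tau/u$, it would be the usual Cramér transform of $\int_0^u\sum_jR_{\mu_j}$.

**Theorem 2 (Optimality).** Fix finitely supported probability measures $\mu_1,\dots,\mu_m$ and $\tau\in(0,1]$, and define $K$ and $I$ by (2). Let $N\to\infty$ and $k/N\to\tau$. Suppose that the eigenvalues of $A_j$ lie in $\operatorname{supp}\mu_j$ and that their empirical distribution tends to $\mu_j$. Then for $\inf K<x<\sum_j\max\operatorname{supp}\mu_j$,

$$\lim_{N\to\infty}\frac1n\log\mathbf P\{\lambda(H)\ge x\}=-I(x).$$

**Remark (Tracy–Widom behaviour).** Suppose $K$ has its minimum $x_*$ at $u_*$, with $K''(u_*)>0$. Then $I(x_*+\epsilon)\sim\frac43\sqrt{2/K''(u_*)}\,\epsilon^{3/2}$ as $\epsilon\to0$. At $\epsilon=s\,(K''(u_*)/2)^{1/3}N^{-2/3}$, the exponent in (3) is therefore $\frac{4\alpha}{3}s^{3/2}$ to leading order. This is the right-tail exponent of the Tracy–Widom law, including its constant.

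### 2.2 Bernstein-Type Closed Forms

For $\epsilon>0$ define

$$B(\epsilon;\Delta,v,c)=\frac{\epsilon^{3/2}\sqrt{\epsilon+\frac{16}{9}\Delta}}{2\left(v+\frac{c\epsilon}{3}\right)}.$$

For $\Delta=0$ this is the classical Bernstein exponent. The new parameter $\Delta$ plays the role of the width of the spectrum.

Repeating the top eigenvalue is wasteful when there are many summands of low rank. For semidefinite summands it can be avoided.

**Theorem 3 (Bernstein's inequality).** Let $H$ be the sum (1), where all eigenvalues of all $A_j$ lie in $[0,L]$. Put $M=\sum_j\operatorname{tr}A_j$ and $\sigma^2=\sum_j\operatorname{tr}A_j^2>0$. Then

$$\begin{aligned}
\mathbf P\{\lambda(H)\ge M+2\sigma+L+\epsilon\}&\le T\big(\alpha N\,B(\epsilon;4\sigma,(\sigma+L)^2,2L)\big),\\
\mathbf P\{\lambda_{\min}(H)\le M-2\sigma-\epsilon\}&\le T\big(\alpha N\,B(\epsilon;4\sigma,\sigma^2,0)\big).
\end{aligned}$$

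In the complex case, $\mathbf E\lambda(H)\le M+2\sigma+L$ and $\mathbf E\lambda_{\min}(H)\ge M-2\sigma$.

For rank-one projections, $M+2\sigma+L=(1+\sqrt{m/N})^2$ is exactly the Marchenko–Pastur edge.

In the next two models, the relevant entry of each summand is a rescaled beta variable.

**Theorem 4 (Projections and Haar matrices).**

(a) Let $H$ be the leading $k\times k$ block of the average of $m$ independent uniformly random projections of rank $r$. Put $p=\frac{r+1}{N+1}$ and $\eta=\frac{k}{m(N+1)}$, and assume $p+\eta<1$. With $x_\pm=\big(\sqrt{p(1-\eta)}\pm\sqrt{\eta(1-p)}\big)^2$,

$$\mathbf P\{\lambda(H)\ge x_++\epsilon\}\le T\Big(\alpha m(N+1)\,B\big(\epsilon;\,x_+-x_-,\,x_+(1-x_+),\,2(1-2x_+)_+\big)\Big).$$

(b) Let $H=\frac{N-1}{N}\sum_{j\le m}(U_j+U_j^*)$ with $N,m\ge2$, and put $q=2m$. Then

$$\mathbf P\{\lambda(H)\ge2\sqrt{q-1}+\epsilon\}\le T\Big(\alpha N\,B\big(\epsilon;\,4\sqrt{q-1},\,(q-2)^2/q,\,0\big)\Big).$$

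In the complex case, $\mathbf E\lambda(H)\le x_+$ in (a) and $\mathbf E\lambda(H)\le2\sqrt{q-1}$ in (b).

For $m=1$, part (a) concerns the matrix beta distribution. By Theorem 2 and Lemma 3 below, its threshold and its coefficient of $\epsilon^{3/2}$ are asymptotically optimal for every $m$.

### 2.3 Reduction to One Entry

A random Hermitian matrix is *invariant* if its law is preserved by orthogonal (respectively unitary) conjugation. Let $Y$ be invariant of size $k+1$, with rows indexed by $0,\dots,k$. Let $Y'$ be $Y$ with row and column $0$ deleted, and put

$$\psi(t)=\log\mathbf E\,e^{tY_{00}},\qquad \mathbf E_t[\,\cdot\,]=\mathbf E\big[\,\cdot\;e^{tY_{00}-\psi(t)}\big].$$

**Definition.** The matrix $Y$ is a *cover* of a $k\times k$ random Hermitian matrix $H$ on $(0,t_\infty)$ if, for each $t$ in this interval, $\psi(t)<\infty$ and

$$\mathbf E F(H)\le\mathbf E_tF(Y')$$

for all nonnegative convex $F$ that are nondecreasing in the semidefinite order.

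**Theorem 5 (One entry controls the largest eigenvalue).** Let $Y$ cover $H$ on $(0,t_\infty)$. Let $\mathcal K$ be a real function on this interval that is convex as a function of $1/t$ and satisfies $\mathcal K(t)\ge\alpha k/t+\psi'(t)$. Then

$$\mathbf P\{\lambda(H)\ge x\}\le T\Big(\int_0^{t_\infty}(x-\mathcal K(t))_+\,dt\Big). \tag{5}$$

In the complex case, for $0<g<h<t_\infty$,

$$\mathbf E\,e^{(h-g)\lambda(H)}\le\Big(\frac hg\Big)^k\,\frac{\mathbf E\,e^{hY_{00}}}{\mathbf E\,e^{gY_{00}}}, \tag{6}$$

and consequently $\mathbf E\lambda(H)\le\inf\mathcal K$.

### 2.4 Numerical Example

Take $N=1000$ and the matrix $U_1+U_1^*+U_2+U_2^*$. Its largest eigenvalue is at most $4$, and the limiting edge is $2\sqrt3\approx3.464$. The matrix Bernstein bound [6] exceeds $1$ at every level up to $4$.

Theorem 4(b) with $\epsilon=0.04$ shows that, in the complex case, the level $3.508$ is reached with probability below $10^{-6}$. With $\epsilon=0.08$, the same holds in the real case for the level $3.548$.

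## 3 Preliminaries

### 3.1 The $R$-Transform

**Lemma 1.** The function $R_\mu$ is analytic and takes values in the convex hull of $\operatorname{supp}\mu$. It tends to $\max\operatorname{supp}\mu$ as $u\to\infty$, and it is convex as a function of $1/u$.

*Proof.* Let $\mu$ have atoms $a_i$ of masses $p_i>0$, and put $z=G_\mu^{-1}(u)$. Analyticity follows from $G_\mu'<0$. The range follows from $(z-\min a_i)^{-1}\le u\le(z-\max a_i)^{-1}$, and $z\to\max a_i$ as $u\to\infty$. Finally, $z$ is the largest eigenvalue of $\operatorname{diag}(a_i)+u^{-1}(\sqrt{p_ip_l})_{i,l}$, so it is convex in $1/u$. ∎

### 3.2 Beta Variables and Dirichlet Means

The squared moduli of the coordinates of a uniform unit vector are $\mathsf{Dirichlet}(\alpha,\dots,\alpha)$. Hence a diagonal entry of $UAU^*$ is a Dirichlet mean of the eigenvalues of $A$.

**Lemma 2 (Derivative bound).** Let $\mu=\sum_ip_i\delta_{a_i}$ be finitely supported, let $n>0$, and let $w\sim\mathsf{Dirichlet}((np_i)_i)$. Then $\psi(t)=\log\mathbf E\exp(t\sum_ia_iw_i)$ satisfies

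$$\psi'(t)\le R_\mu(t/n),\qquad t>0 .$$

The proof is in Section 4.1. For $\mathsf{Beta}(np,n(1-p))$, the measure $\mu$ is Bernoulli, its $R$-transform solves $R-p=uR(1-R)$, and the lemma reads

$$\psi'(t)-p\le\frac tn\,\psi'(t)\big(1-\psi'(t)\big). \tag{7}$$

This case also follows from the moment recursion of [1]. In terms of generating functions, that recursion says $n(\psi'-p)=t\psi'(1-\psi')-t\psi''$.

### 3.3 Quadratic Equations for the Derivative

Let $V(y)=a_0+a_1y-a_2y^2$, where $a_0>0$, $a_2\ge0$, and $a_1\ge0$ if $a_2=0$. Let $\rho(u)$ be the positive root of $\rho=uV(\rho)$. It exists for all $u>0$ if $a_2>0$, and for $ua_1<1$ otherwise. Integrals in $u$ below run over this range.

**Lemma 3 (Closed form).** Let $\tau>0$ satisfy $\tau a_2<1$ and $V(\rho_*)>0$, where $\rho_*=\sqrt{\tau a_0/(1-\tau a_2)}$. Put

$$\Delta=4\sqrt{\tau a_0(1-\tau a_2)},\qquad y_*=\tau a_1+\Delta/2 .$$

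Then $K(u)=\tau/u+\rho(u)$ is convex in $1/u$, its minimum is $y_*$, and

$$\int(y_*+\epsilon-K(u))_+\,du\ \ge\ B\big(\epsilon;\Delta,V(y_*),2V'(y_*)_+\big).$$

The ratio of the two sides tends to $1$ as $\epsilon\to0$.

The proof is in Section 4.2.

### 3.4 Results Used Without Proof

**(F1)** A finite sum of independent gamma variables, with arbitrary shapes and scales, has a unimodal density. This is a case of Yamazato's theorem on self-decomposable laws [16].

The next two facts concern the setting of Theorem 2 and are used only there.

**(F2)** For $w>0$, we have $n^{-1}\log\mathbf E\exp\big(nw(U_jA_jU_j^*)_{11}\big)\to\int_0^wR_{\mu_j}$ [17]. All $w>0$ are allowed because $\mu_j$ has an atom at its right endpoint.

**(F3)** The empirical spectral distribution $\nu_N$ of $H$ converges to the compactly supported measure $\nu$ with $R_\nu(u)=\sum_jR_{\mu_j}(\tau u)$ for small $u$. This is asymptotic freeness together with free compression [18, 19]. Moreover, for each $\delta>0$ there is $c>0$ such that, for large $N$, the bounded-Lipschitz distance from $\nu_N$ to $\nu$ exceeds $\delta$ with probability at most $e^{-cN^2}$. This is concentration of Haar measure [20, Chapter 5].

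## 4 Proofs

### 4.1 Proof of Lemma 2

Fix $t_0>0$ and put $z=G_\mu^{-1}(t_0/n)$. Take independent gamma variables with shapes $np_i$ and rates $z-a_i$, and let $f$ be the density of their sum. Changing variables to the sum and the proportions gives

$$f(t)=Ct^{n-1}e^{-zt+\psi(t)},\qquad t>0 .$$

Set $f=0$ on $(-\infty,0]$. The Laplace transform of $f$ is $\prod_i(1+s/(z-a_i))^{-np_i}$. Differentiating it shows that

$$tf(t)=\int_0^t\kappa(t-y)f(y)\,dy,\qquad \kappa(y)=n\sum_ip_ie^{-(z-a_i)y}.$$

Put $d(y)=f(t_0-y)-f(t_0)$. We have $\int_0^\infty\kappa=nG_\mu(z)=t_0$ and $\int_0^\infty\kappa'=-\kappa(0)$. So the last identity and its derivative at $t_0$ read

$$\int_0^\infty\kappa(y)d(y)\,dy=0,\qquad (tf)'(t_0)=\int_0^\infty\kappa'(y)d(y)\,dy .$$

By (F1), there is $y_0\ge0$ such that $d\ge0$ on $(0,y_0)$ and $d\le0$ on $(y_0,\infty)$. The ratio $\kappa'/\kappa$ is nondecreasing, because a sum of exponentials is log-convex. Hence

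$$(tf)'(t_0)=\int_0^\infty\Big(\frac{\kappa'(y)}{\kappa(y)}-\frac{\kappa'(y_0)}{\kappa(y_0)}\Big)\kappa(y)d(y)\,dy\le0 .$$

By the formula for $f$, this says $\psi'(t_0)\le z-n/t_0=R_\mu(t_0/n)$. ∎

### 4.2 Proof of Lemma 3

Let $\rho_\infty$ be the positive root of $V$, or $\infty$ if there is none. As $u$ increases, $\rho$ increases through $(0,\rho_\infty)$, and

$$\frac1u=\frac{a_0}{\rho}+a_1-a_2\rho,\qquad K=\tau a_1+\frac{\tau a_0}{\rho}+(1-\tau a_2)\rho .$$

The first expression is decreasing and convex in $\rho$, so its inverse is convex. Thus $K$ is convex in $1/u$. The second expression has its minimum $y_*>0$ at $\rho_*<\rho_\infty$. It tends to $\infty$ as $\rho\to0$ and to $\rho_\infty$ as $\rho\to\rho_\infty$.

For $y_*<y<\rho_\infty$, the equation $K(u)=y$ therefore has two roots $u_-<u_+$. Substituting $\rho=y-\tau/u$ into $\rho=uV(\rho)$ shows that both solve

$$V(y)u^2-\big(y+\tau V'(y)\big)u+\tau(1-\tau a_2)=0 .$$

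The discriminant is $(y-\tau a_1)^2-\Delta^2/4$. The derivative of $\int(y-K)_+$ with respect to $y$ is $u_+-u_-$. Hence

$$\int(y_*+\epsilon-K)_+\,du=\int_0^\epsilon\frac{\varphi(s)}{V(y_*+s)}\,ds,\qquad\varphi(s)=\sqrt{s^2+\Delta s},$$

provided $y_*+\epsilon<\rho_\infty$. If $\rho_\infty$ is finite, the integral diverges as $y_*+\epsilon\uparrow\rho_\infty$, so larger $\epsilon$ need no argument.

By concavity, $V(y_*+s)\le V(y_*)+V'(y_*)_+s$. Since $\varphi(s)/s$ decreases, the probability density proportional to $\varphi$ on $[0,\epsilon]$ has mean at most $2\epsilon/3$. By Jensen's inequality, the integral is at least

$$\frac{\int_0^\epsilon\varphi}{V(y_*)+\frac23V'(y_*)_+\epsilon}.$$

The triangle inequality for the vectors $(s,\sqrt{\Delta s})$ gives $\int_0^\epsilon\varphi\ge\sqrt{\epsilon^4/4+4\Delta\epsilon^3/9}$, which proves the bound. Both sides are asymptotic to $\frac23\sqrt\Delta\,\epsilon^{3/2}/V(y_*)$ as $\epsilon\to0$. ∎

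### 4.3 Proof of Theorem 5

We compare the spherical integral of $Y$ at two parameters. Let $y_0\ge\dots\ge y_k$ be the eigenvalues of $Y$. Averaging over a uniform unit vector $\xi$, put

$$S_Y(t)=\mathbf E_\xi\,e^{t\langle\xi,Y\xi\rangle},\qquad Z_Y(t)=t^{\alpha k}e^{-t\lambda(Y)}S_Y(t).$$

**Claim 1.** For $\theta\ge0$ and $0<t<t_\infty$,

$$\mathbf E\big[e^{\theta\lambda(Y)}S_Y(t)\big]\ge e^{\psi(t)}\,\mathbf E\,e^{\theta\lambda(H)},$$

with equality for $\theta=0$.

*Proof.* By invariance, $\mathbf E\,e^{\theta\lambda(Y)+t\langle\xi,Y\xi\rangle}$ is the same for all fixed unit vectors $\xi$. So the left side equals $e^{\psi(t)}\mathbf E_te^{\theta\lambda(Y)}$. Now use $\lambda(Y)\ge\lambda(Y')$ and the definition of a cover with $F=e^{\theta\lambda}$. ∎

**Claim 2.** There is a positive measure $\omega_Y$ on $(0,\infty)$ such that, for all $t>0$,

$$Z_Y(t)=\int_{s<t}(1-s/t)^{\alpha-1}\,\omega_Y(ds).$$

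*Proof.* Write $S_Y(t)$ as an integral against the Dirichlet density of $(w_0,\dots,w_k)$. Eliminate $w_0$ and substitute $s_i=tw_i$ for $1\le i\le k$. With a constant $C$ independent of $t$, this gives

$$Z_Y(t)=C\int_{s_i>0,\ \sum s_i<t}\Big(1-\frac{\sum_is_i}{t}\Big)^{\alpha-1}\prod_{i=1}^ks_i^{\alpha-1}e^{-(y_0-y_i)s_i}\,ds_i .$$

Take $s=\sum_is_i$. ∎

Fix $0<g<h<t_\infty$ and put $Q(t)=\mathbf E[e^{h\lambda(Y)}Z_Y(t)]$. By Claim 1, $Q(h)=h^{\alpha k}e^{\psi(h)}$. For $t\le h$, Claim 1 with $\theta=h-t$ and Markov's inequality give

$$\frac{Q(t)}{Q(h)}\ \ge\ \Big(\frac th\Big)^{\alpha k}e^{\psi(t)-\psi(h)}\,\mathbf E\,e^{(h-t)\lambda(H)}\ \ge\ \mathbf P\{\lambda(H)\ge x\}\,\exp\int_t^h(x-\mathcal K). \tag{8}$$

The set $\{\mathcal K\le x\}$ is an interval, by convexity in $1/t$. To prove (5), it therefore suffices to take any $[g,h]$ inside this set and show that

$$\mathbf P\{\lambda(H)\ge x\}\le T(J),\qquad J=\int_g^h(x-\mathcal K). \tag{9}$$

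*Complex case.* Here $\alpha=1$, so $Z_Y$ is nondecreasing by Claim 2, and $Q(g)\le Q(h)$. Thus (8) at $t=g$ gives both (6) and (9). Applying Jensen's inequality to (6) and letting $h\downarrow g$ gives $\mathbf E\lambda(H)\le\mathcal K(g)$.

*Real case.* Now $Z_Y$ need not be monotone, so we average over $t$. For $z\in[0,1]$, define $t_z$ by $1/t_z=(1-z)/h+z/g$.

**Claim 3.** For $0<\delta\le1$, we have $\int_{1-\delta}^1Q(t_z)\,dz\le2\sqrt\delta\,Q(h)$.

*Proof.* By Claim 2, it suffices to prove this for each kernel $t\mapsto(1-s/t)^{-1/2}\mathbf 1_{s<t}$ in place of $Q$. Both sides vanish if $s\ge h$. If $s<h$, then $1-s/t_z=(1-s/h)(1-\gamma z)$ for some $\gamma\ge0$. So we need

$$\int_{1-\delta}^1(1-\gamma z)^{-1/2}\,\mathbf 1_{\gamma z<1}\,dz\le2\sqrt\delta .$$

For $\gamma\le1$, the integrand is at most $(1-z)^{-1/2}$. For $\gamma>1$, the integral equals $\frac2\gamma\sqrt{(1-\gamma(1-\delta))_+}\le2\sqrt\delta$. ∎

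**Claim 4.** We have $\int_{t_z}^h(x-\mathcal K)\ge z^2J$.

*Proof.* The integral equals $\int_0^z\chi$, where $\chi(z)=(1/g-1/h)\,t_z^2\,(x-\mathcal K(t_z))$. The last factor is nonnegative and concave in $z$, and $t_z$ decreases. So $\chi(z)/z$ is nonincreasing. Hence $\int_0^z\chi=z\int_0^1\chi(zy)\,dy\ge z^2\int_0^1\chi$. ∎

Combining (8), Claims 3 and 4, and $z^2\ge1-2(1-z)$, we obtain

$$\mathbf P\{\lambda(H)\ge x\}\;e^J\int_0^\delta e^{-2Jy}\,dy\le2\sqrt\delta .$$

If $J\ge\frac12$, take $\delta=1/(2J)$. The probability is then at most $\frac{2\sqrt2}{1-e^{-1}}\sqrt J\,e^{-J}\le5\sqrt J\,e^{-J}$. If $J<\frac12$, then $e^J\le1+2J\le1+5\sqrt J$, so $T(J)=1$. This proves (9). ∎

### 4.4 Proof of Theorem 1

We first record three properties of covers.

1. *A sum of independent covers is a cover of the corresponding independent sum, and the functions $\psi$ add.* The tilt factorizes, so the blocks $Y_j'$ stay independent under $\mathbf E_t$. Translates of an admissible $F$ are admissible, so the summands can be replaced one at a time.
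2. *If $Y$ covers $H$, then the leading block of $Y$ of size $k+1$ covers the leading block of $H$ of size $k$.* Taking a block is linear and preserves both order and invariance.
3. *Under $\mathbf E_t$, the block $Y'$ is invariant.* Rotations fixing the coordinate $0$ do not change $Y_{00}$. So $Y'$ has the law of $UDU^*$, where $D$ is any Hermitian matrix with the same random spectrum as $Y'$, and $U$ is an independent Haar matrix.

From now on, $W$ denotes a Haar matrix of size $N+1$.

**Claim 5.** The matrix $Y=W(\lambda(A)\oplus A)W^*$ covers $UAU^*$ on $(0,\infty)$.

*Proof.* Let $a_1\ge\dots\ge a_N$ be the eigenvalues of $A$. Those of $Y$ are $a_1,a_1,a_2,\dots,a_N$. By Cauchy interlacing, the $i$-th largest eigenvalue of $Y'$ is at least $a_i$. In property 3 we may thus take $D\succeq\operatorname{diag}(a_i)$, and $F$ is nondecreasing. ∎

By properties 1 and 2, $H$ has a cover of size $k+1$. Its entry $Y_{00}$ is a sum of independent Dirichlet means with parameters $n\mu_j$. Lemma 2 gives

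$$\frac{\alpha k}{t}+\psi'(t)\le K(t/n).$$

The right side is convex in $1/t$ by Lemma 1. Theorem 5 with $\mathcal K(t)=K(t/n)$ gives (3) and the bound on the mean. Inequality (6) with $g=nu$ and $h=n(u+s)$ gives (4). ∎

### 4.5 Proof of Theorem 3

**Claim 6.** Let $A$ be positive or negative semidefinite. Let $\Gamma$ be a gamma variable of shape $\alpha(N+1)$ and rate $1$, independent of $W$. Then

$$Y=\frac{\Gamma}{\alpha N}\,W^*(0\oplus A)W$$

covers $UAU^*$ on the range of $t=\alpha Nu>0$ with $u\lambda(A)<1$. On this range, $\psi'(t)=\operatorname{tr}A(1-uA)^{-1}$.

*Proof.* We may take $A=\operatorname{diag}(a_1,\dots,a_N)$, and we put $a_0=0$. The vector $\zeta=\sqrt\Gamma\,We_0$ is Gaussian, with independent centred coordinates and $\mathbf E|\zeta_i|^2=\alpha$. We have $tY_{00}=u\sum_ia_i|\zeta_i|^2$. So under $\mathbf E_t$ the coordinates remain independent and centred, with $\mathbf E_t|\zeta_i|^2=\alpha/(1-ua_i)$. This gives the formula for $\psi'$.

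The block $Y'$ is unitarily equivalent to the compression of $\frac{\Gamma}{\alpha N}(0\oplus A)$ to $\zeta^\perp$. Since $XX^*$ and $X^*X$ have the same nonzero eigenvalues, $Y'$ has the same spectrum as

$$D=\pm\frac1{\alpha N}\,|A|^{1/2}\big(\Gamma\,\mathrm{Id}-\zeta'\zeta'^*\big)|A|^{1/2},\qquad\zeta'=(\zeta_1,\dots,\zeta_N),$$

where $\pm$ is the sign of $A$. As $\Gamma=\sum_l|\zeta_l|^2$, the matrix $\mathbf E_tD$ is diagonal, with entries

$$a_i\cdot\frac1N\sum_{0\le l\le N,\ l\ne i}\frac1{1-ua_l}.$$

The $N$ terms of the sum are all at least $1$ if $A\succeq0$, and all at most $1$ if $A\preceq0$. In both cases $\mathbf E_tD\succeq A$. Property 3 and Jensen's inequality, conditionally on $U$, finish the proof. ∎

For $0\le a\le L$ we have

$$\frac a{1-ua}\le a+\frac{ua^2}{1-uL}\quad(uL<1),\qquad\frac{-a}{1+ua}\le-a+ua^2 .$$

By property 1, $H$ has a cover with $\psi'(\alpha Nu)\le M+\sigma^2u/(1-Lu)$. Likewise $-H$ has a cover with $\psi'(\alpha Nu)\le-M+\sigma^2u$.

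Now apply Theorem 5 and Lemma 3 with $\tau=1$. For $H$, take $V(y)=\sigma^2+Ly$, so that $y_*=2\sigma+L$, $\Delta=4\sigma$ and $V(y_*)=(\sigma+L)^2$. For $-H$, take $V(y)=\sigma^2$, so that $y_*=2\sigma$ and $\Delta=4\sigma$. ∎

### 4.6 Proof of Theorem 4

(a) In Theorem 1, each $\mu_j$ has mass $p$ at $1/m$ and mass $1-p$ at $0$. Hence

$$K(mu)=p+\frac\eta u+\rho(u),$$

where $\rho$ corresponds to $V(y)=(p+y)(1-p-y)$. Apply Lemma 3 with $\eta$ in place of $\tau$. The condition $V(\rho_*)>0$ is equivalent to $p+\eta<1$. Also $p+y_*=x_+$ and $\Delta=x_+-x_-$. The rescaling of $u$ contributes the factor $m$ to the exponent.

(b) We show that $W+W^*$ covers $\frac{N-1}N(U+U^*)$. The tilt depends only on $W_{00}$. So under $\mathbf E_t$ the block $W'$ is invariant under left and right multiplication by the group. Its singular values are $1,\dots,1,|W_{00}|$.

Thus $W'$ has the law of $U\tilde UD\tilde U^*$, where $D$ holds these singular values, $U$ and $\tilde U$ are Haar, and all three are independent. The conditional mean given $U$ is $\gamma U$, with a constant $\gamma\ge\frac{N-1}N$. By Jensen's inequality,

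$$\mathbf E_tF(W'+W'^*)\ge\mathbf EF\big(\gamma(U+U^*)\big).$$

The right side is convex and even in $\gamma$, hence nondecreasing for $\gamma\ge0$. This proves the cover property.

Next, $\operatorname{Re}W_{00}$ is a coordinate of a uniform unit vector in $\mathbb R^{2\alpha(N+1)}$. So $(W+W^*)_{00}=4X-2$, where $X\sim\mathsf{Beta}(n'/2,n'/2)$ and $n'=2\alpha(N+1)-1\ge2\alpha N$. For the sum of $m$ independent copies and $t=\alpha Nu$, inequality (7) gives

$$\psi'(t)\le u\Big(q-\frac{\psi'(t)^2}{q}\Big).$$

Therefore $\psi'(t)\le\rho(u)$, with $V(y)=q-y^2/q$. Apply Theorem 5 and Lemma 3 with $\tau=1$. Here $\rho_*=q/\sqrt{q-1}<q$, $y_*=2\sqrt{q-1}$, $\Delta=4\sqrt{q-1}$, $V(y_*)=(q-2)^2/q$ and $V'(y_*)<0$. ∎

### 4.7 Proof of Theorem 2

The lower bound follows the tilting strategy of [2], with Theorem 1 supplying the upper estimates. Put $x_*=\inf K$ and $b=\sum_j\max\operatorname{supp}\mu_j$, so that $\lambda(H)\le b$.

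*Upper bound.* The functions in (2) built from the finite matrices converge pointwise to $K$. Theorem 1 and Fatou's lemma give, for every $z$,

$$\limsup\frac1n\log\mathbf P\{\lambda(H)\ge z\}\le-I(z). \tag{10}$$

*The limiting spectrum.* By Lemma 1, $K$ is analytic and convex in $1/u$, with $K(0+)=\infty$ and $K(\infty)=b>x_*$. So it has a unique minimizer $u_*$, with $K'<0$ before $u_*$ and $K'>0$ after it. For $z\ge x_*$, let $u(z)\le u_*$ solve $K(u)=z$. Let $w>u_*$ solve $K(w)=x$.

By (10), the measure $\nu$ of (F3) is supported in $(-\infty,x_*]$. By (F3), $\tau G_\nu(z)=u(z)$ for large $z$. Both sides are analytic, so this holds for all $z>x_*$.

*The spherical integral.* Put

$$\Lambda=\int_0^w\sum_jR_{\mu_j},\qquad\Phi(z)=\int_{u(z)}^w(z-K(s))\,ds\quad(z\ge x_*).$$

The function $\Phi$ is continuous, and $\Phi(x)=I(x)$. For $z\ne x$ we have $\Phi(z)<I(z)$, because $(u(z),w)$ is then not the interval on which $z-K$ is positive. By invariance, independence and (F2),

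$$\mathbf E\,S_H(nw)=\mathbf E\,e^{nwH_{11}}=e^{n\Lambda+o(n)}. \tag{11}$$

By (F3), there are events $\Omega_N$ on which $\nu_N\to\nu$ uniformly, with $\mathbf P(\Omega_N^c)\le e^{-N^{3/2}}$. Since $S_H(nw)\le e^{O(N)}$, the complement $\Omega_N^c$ contributes negligibly to (11).

**Claim 7.** For fixed $z>x_*$, uniformly on $\Omega_N\cap\{\lambda(H)\le z\}$,

$$\frac1n\log S_H(nw)\le\Lambda+\Phi(z)+o(1).$$

*Proof.* Put $\tau_N=k/(N+1)$. Lemma 2, applied to the spectrum of $H$, gives

$$\frac1n\log S_H(nw)\le\int_0^w\Big(G_{\nu_N}^{-1}(s/\tau_N)-\frac{\tau_N}s\Big)\,ds .$$

On the given event, $\tau_NG_{\nu_N}(y)\to u(y)$ for each $y>z$. So $G_{\nu_N}^{-1}(s/\tau_N)$ is at most $K(s)+o(1)$ for $s\le u(z)$, and at most $z+o(1)$ for $s>u(z)$. The integrand is uniformly bounded by Lemma 1. The reverse Fatou lemma gives the claim. ∎

*Lower bound.* Fix $0<\delta<x-x_*$. The function $I$ is lower semicontinuous. So every $z\in[x_*,b]$ with $|z-x|\ge\delta$ admits $\epsilon>0$ with $\Phi(z+\epsilon)<I(z-\epsilon)$. By Claim 7 and (10), the event $|\lambda(H)-z|<\epsilon$ contributes an exponentially small fraction of (11).

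For $z=x_*$ we have $I(z-\epsilon)=0$, so the same holds for the whole event $\lambda(H)<x_*+\epsilon$. By compactness, finitely many such events cover $\{|\lambda(H)-x|\ge\delta\}$.

Hence (11) is carried by the event $|\lambda(H)-x|<\delta$. Claim 7 then gives

$$\liminf\frac1n\log\mathbf P\{\lambda(H)\ge x-\delta\}\ge-\Phi(x+\delta).$$

Letting $\delta\downarrow0$, we obtain $\liminf n^{-1}\log\mathbf P\{\lambda(H)\ge x'\}\ge-I(x)$ whenever $x_*<x'<x<b$. Finally let $x\downarrow x'$ and use the continuity of $I$ on $(x_*,b)$. Together with (10), this proves the theorem. ∎

## 5 Conclusion

The Cramér–Chernoff method extends from beta variables to the largest eigenvalue of a sum of randomly rotated matrices. It remains valid in every dimension and keeps the exact large deviation exponent.

Two questions are left open. We do not know whether Theorem 1 holds for general summands without repeating the top eigenvalue. We also do not know whether the factor $1+5\sqrt s$ can be removed in the real case.
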